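# Finding well-defined bisections of margin h in time exp(h² polylog N): random graphs and undetectable block models of density one half

Claude

*Autonomous unpublished manuscript*

## Abstract

Darst, Reichman, Ronhovde and Nussinov call a node *well defined* if it is linked more densely to its own community than to any other. They suggested that below the detectability threshold there is a "hard phase", in which well-defined partitions exist and are easily checked, but take exhaustive effort to find. We bound this effort in terms of the margin h by which every node must prefer its own side. Our setting is the stochastic block model with N nodes, two equal communities and mean edge density 1/2, at any fixed signal strength below the detectability threshold. It includes G(N,1/2). For every h up to √N/(log N)^C, a randomized algorithm finds an exact bisection of margin h in time exp(h²(log N)^C), with high probability. The time is quasipolynomial for polylogarithmic margins, and subexponential for every margin N^(1/2−ε). The largest margin that exists is of order √N. We prove no matching lower bound, and the partitions found are not estimates of the planted one.

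## I. Introduction

A community is meant to be a group of nodes with more links inside than outside. Darst et al. [1] made this a test for single nodes. They computed the fraction of nodes that pass it in the planted partition of a stochastic block model (SBM), and introduced an energy that counts the failures in an arbitrary partition. Finding a partition of zero energy is then a search problem in NP. They suggested that it is hard in the region where spectral methods no longer see the planted structure.

Let N be even. A bisection has **margin h** if every node satisfies

$$k_{\rm in}-k_{\rm out}\ge h,$$

where $k_{\rm in}$ and $k_{\rm out}$ count its neighbours on its own side and across. For h ≥ 1, every node is then well defined under both the degree and the density criterion of [1].

Much is known about the existence of such bisections in G(N,1/2). Ferber et al. [2] proved a conjecture of Füredi by constructing a bisection with o(N) failing nodes. Minzer, Sah and Sawhney [3] removed the failures and showed that the best margin is (0.17566…+o(1))√N. Their proof is nonconstructive and computer assisted; see also [4]. Anastos et al. [5] raised the problem of finding bisections without failures efficiently.

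The evidence on large margins has been negative. Margins of order √N were conjectured to be intractable [3,6]. Huang and Sellke [7] proved that polynomials of degree o(N) cannot find the corresponding "gapped states" of the Sherrington–Kirkpatrick model. We know of no published subexponential algorithm for any margin growing as a power of N.

We consider the SBM with a uniformly random planted bisection and

$$p_{\rm in}=\frac12+\frac{\lambda}{2\sqrt N},\qquad p_{\rm out}=\frac12-\frac{\lambda}{2\sqrt N}.$$

Its detectability threshold is λ = 1 [8].

**Theorem 1.** *There are an absolute constant C and a randomized algorithm with the following property. Fix 0 ≤ λ < 1, let N → ∞ through even values, and let 1 ≤ h ≤ √N/(log N)^C. Given h and the graph, the algorithm runs in time exp(h²(log N)^C) and, with probability 1−o(1), returns a bisection of margin h.*

Thus a cost of exp(N^(1−o(1))) can be necessary only for margins N^(1/2−o(1)). At that end, our exponent agrees up to logarithms with the one suggested by [7]. The proof uses no numerical verification.

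## II. Outline

Section III shows that local search leaves about u² nodes with margin below u. Perturbing the local fields by u offers only about u² bits of freedom with which to repair them, so a direct repair does not suffice.

Sections IV–VI overcome this. They show that a nearly stable state can be steered towards a random direction, by an amount that exceeds its instability by any chosen power of log N. Section VII uses steering to stabilize a set of pinned nodes in nearly all of their configurations, and finds one configuration that repairs every weak node. Section VIII makes the two sides equal, and Section IX completes the proof. We conclude in Section X. The Appendix lists the standard inequalities (A1)–(A7).

## III. Spins, margins and local search

Put $J_{ij}=1$ for an edge, $J_{ij}=-1$ for a non-edge, and $J_{ii}=0$. Until Section IX, J is uniformly random. For a state $\sigma\in\{\pm1\}^n$ and a field b, define the *stability*

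$$\kappa_i=\sigma_i(J\sigma+b)_i .$$

For a bisection with b = 0, we have $\kappa_i=2(k_{\rm in}-k_{\rm out})+1$.

Throughout, ℓ = ⌈log N⌉, N/2 ≤ n ≤ N, and N is large. An event is *negligible* if its probability is $N^{-\omega(1)}$. Such events do not affect expectations of polynomially bounded quantities. Algorithms sample real variables to N² bits.

The greedy state sets each spin in turn to agree with the field of the earlier ones. Call J *regular* if this state has $\sigma^TJ\sigma\ge n^{3/2}$, and every s×s principal submatrix of J has norm at most $C\sqrt{s\ell}$. The greedy value concentrates at $\frac43\sqrt{2/\pi}\,n^{3/2}$. A net argument and a union bound give the norm condition. Hence J is regular with probability 1−o(1).

Fix U ≥ 1 and an integer field with $\|b\|_\infty\le\sqrt n/\ell$. Start from the greedy state. Flip at most $R=U^2\ell^3$ spins, or all spins, whenever this increases $H=\frac12\sigma^TJ\sigma+\langle b,\sigma\rangle$. Let f(J) be the final state. It is computed in time $n^{O(R)}$.

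**Lemma 2.** *If J is regular, then σ = f(J) has all $\kappa_i\ge0$, $\langle\sigma,b\rangle\ge0$ and $\sigma^TJ\sigma\ge0.9n^{3/2}$. Moreover $\#\{i:\kappa_i\le y\}\le y^2\ell^3$ for 1 ≤ y ≤ U.*

The last assertion is a form of the pseudogap argument of Palmer and Pond [9].

*Proof.* The first three claims are immediate. If the last fails, take $s=2\lfloor y^2\ell^3/2\rfloor$ nodes with $\kappa_i\le y$ and split them into halves. Let $A=(J_{ij}\sigma_i\sigma_j)$ on these nodes, and put α = ℓ⁻². Select each node of the first half with probability α. Then select, with probability α, each node of the second half whose A-sum over that first selection is positive.

Flipping the selected set F changes H by $4\sum_{\{i,j\}\subset F}A_{ij}-2\sum_F\kappa_i$. A fourth moment bound shows that the cross pairs have expected sum at least $c(\alpha s)^{3/2}-\alpha^2s\|A\|$. The other pairs have expected sum at least $-\alpha^2s\|A\|$. So the expected gain is at least $(\alpha s)^{3/2}(4c-O(\ell^{-1/2}))>0$, a contradiction. ∎

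## IV. Steering a nearly stable state

Fix a positive integer a, and let $w=u\ell^a$ for an integer u. Call σ *acceptable* if

- all $\kappa_i\ge-3u$,
- $\#\{i:\kappa_i\le y\}\le y^2\ell^4$ for u ≤ y ≤ w, and
- $\langle\sigma,b\rangle\ge0$.

**Proposition 3.** *There is C = C(a) for which the following holds whenever $\ell^C\le u\le\sqrt n/\ell^C$ and b is a fixed integer field with $\|b\|_\infty\le w$. Let $v\in\{\pm1\}^n$ be uniform and independent of J. In time $\exp(u^2\ell^C)$ one can find an acceptable σ with $\langle\sigma,v\rangle\ge w\sqrt n/3$, with probability 1−o(1) uniformly in b.*

The proof occupies Sections IV–VI. Its parameters are

$$k=w^2\ell^{20},\quad U=\ell^3\sqrt k,\quad R=k\ell^9,\quad K=k\ell^{11},\quad L=5K\ell,\quad D=k\ell^{13},\quad D'=3D\ell,$$

$$\Gamma=k\ell^{31},\quad \eta=\ell^{-27},\quad r=\eta\ell^2n,\quad \Lambda=\frac{k\sqrt n}{40},\quad \theta=\frac{u^2}{k\ell^6},\quad M=\lfloor kn/2\rfloor .$$

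Several errors below have size $k^{3/2}\ell^{O(1)}$. We take C so large that all of them are at most $\Lambda\ell^{-20}$.

### A. One trial of the algorithm

Choose an integer s uniformly in (M/2, M], and a uniform set $\mathcal M_s$ of s pairs, the *mask*. Write $J=J_0+W$, where W is the part on the mask. For a node set S, write $W=W_S+W^S$, where $W_S$ is the part on pairs meeting S. Superscripts ± denote upper and lower triangular parts.

Any signs W′ on the mask give a state $\sigma(W')=f(J_0+W')$. Let $\kappa_i(W')$ be its stabilities under $J_0+W'$. For every S with |S| ≤ 2D, the trial draws the following samples W′.

- **Type I.** It draws $e^\Gamma$ uniform samples subject to $W'_S=W_S$.
- **Type II.** Take any state x from a type I sample for any set, and either sign. Let $\bar y$ be $(W'^S)^\pm x$ with entries truncated to $[-\ell\sqrt k,\ell\sqrt k]$. For each such choice it draws $e^\Gamma$ samples with $W'_S=W_S$ and density $\prod_i\big(1+v_i\bar y_i/(2\ell\sqrt k)\big)$. The factors involve disjoint entries, so this is easy.
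- **Type III.** Represent W = sign(Y+θg), with Y and g independent standard Gaussian vectors on the mask, and draw Y once given W. It draws $e^\Gamma$ samples with $W'_S=\mathrm{sign}(Y+\theta g')_S$ for a fresh g′, and with $W'^S$ uniform.

The trial *succeeds* if some σ(W′) is acceptable for J and has $\langle\sigma(W'),v\rangle\ge w\sqrt n$. It then returns one such state. It takes time $e^{O(\Gamma)}$.

Let B be the set of regular J for which the success probability, over v and the trial, is at most n⁻⁶. We shall prove

$$\mathbb P(J\in B)<1/\ell.\tag{1}$$

This implies Proposition 3. For regular J ∉ B, run n¹⁴ trials, each on an independent ½-correlated copy of v. By (A3), one succeeds with probability 1−o(1). By Hoeffding's inequality, every returned state has inner product at least $w\sqrt n/2-\ell\sqrt n$ with v, outside a negligible event.

From now on we assume that (1) fails, and write σ = f(J).

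### B. Revealing rows

Outside a negligible event, the mask has degrees at most 2k and $\|W\|\le\ell\sqrt k$. Call W′ *valid* if $J_0+W'$ is regular and

$$|(W'\sigma(W'))_i|\le (U+\kappa_i(W'))/8\quad\text{for all } i.$$

The mask is independent of (J,σ). Bernstein's inequality therefore gives, outside a negligible event,

$$|(W\sigma)_i|\le\ell\sqrt k+(2k/n)|(J\sigma)_i|\quad\text{for all } i.\tag{2}$$

In particular, W is then valid if J is regular.

The *cell* $\mathcal C(S)$ consists of the valid W′ with $W'_S=W_S$ such that, for all i ∉ S,

$$\kappa_i(W')>U,\qquad |(W'^S\sigma(W'))_i|\le U/4+\kappa_i(W')/8 .$$

Measures of its subsets refer to uniform $W'^S$. Call a state x *quiet* if $\|W^Sx\|_\infty\le U/4$. If $W'\in\mathcal C(S)$ and x = σ(W′) is quiet, then for every i,

$$\kappa_i(x;J)\ge\tfrac38\kappa_i(W'),\qquad |(Wx)_i|\le U+\kappa_i(W').\tag{3}$$

Here κ_i(x;J) is the stability under the true J. For i ∈ S it equals $\kappa_i(W')$. By Lemma 2, such an x is acceptable.

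**Lemma 4.** *Let R ≤ d ≤ D. Suppose that for each of at most $e^d$ indices ι and each S we are given a law $\mu_{\iota,S}$ on states. Suppose it is determined by the mask, $J_0$, $W_S$ and randomness independent of W. Outside a negligible event, the following holds if J is regular. For every ι and every $S_0\supset\{i:\kappa_i(W)\le U\}$ of size at most d, there is $S\supset S_0$ of size at most 2d with $W\in\mathcal C(S)$ and $\mu_{\iota,S}(\text{quiet})\ge1-1/n$.*

*Proof.* Start with $S=S_0$. Add a node i ∉ S whenever either

$$|(W_S\sigma)_i|>U/8\qquad\text{or}\qquad\mu_{\iota,S}\{x:|(W^Sx)_i|>U/4\}>n^{-2}.$$

When this stops, both conclusions hold. If it lasts d steps, one rule was used d/2 times.

The sums in the first rule are coordinates of a triangular part of a principal submatrix of W, applied to σ. By (A1), their squares total at most $C\ell^4kd$. This is less than $dU^2/128$, so the first rule cannot be used d/2 times.

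For the second rule, fix ι, $S_0$ and the sequence of added nodes. At each step, the remaining entries of row i are uniform given $W_S$. By the inequalities of Hoeffding and Markov, the rule applies with conditional probability at most $e^{-\ell^5}$. There are at most $e^d(n+1)^{2d}2^d$ choices of index, nodes and steps. A union bound finishes the proof. ∎

## V. The energy on the masked pairs

### A. Wide and narrow cells

Take s = M. Call $\mathcal C(S)$ *narrow* if some $e^K$ Hamming balls of radius ηn contain σ(W′) for all its members, except for a set of measure at most $e^{-K}$. Fix such balls for each narrow cell.

Apply Lemma 4 with d = R and $S_0=\{i:\kappa_i(W)\le U\}$. Let $\mu_S$ be the law, over v and the samples, of the type I state from $\mathcal C(S)$ that maximizes ⟨x,v⟩. This gives a set $S=S(J,\mathcal M_M)$, with at most $e^{3R\ell}$ possible values.

Suppose its cell is not narrow. With probability 1−o(1), the samples from the cell then contain $e^K$ states at mutual distance greater than ηn. By (A2), the maximum of ⟨x,v⟩ is at least $c\sqrt{K\eta n/\ell}\ge w\sqrt n$ with probability 1−o(1). The maximizer is quiet with probability at least 1−1/n, and then the trial succeeds.

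Each value of s is chosen with probability at least n⁻². So the event that J ∈ B and the cell is not narrow has probability O(n⁻⁴). A union bound over S shows that W misses the uncovered parts of all narrow cells with |S| ≤ 2R, outside a negligible event.

Let $\mathcal E$ be the event that J ∈ B, the construction of S succeeds, its cell is narrow, and σ lies in one of the balls. We have shown that $\mathbb P(\mathcal E)\ge1/(2\ell)$. A star will denote conditioning on $\mathcal E$.

### B. A short label for the state

Order the mask uniformly as $e_1,\dots,e_M$, and let $\mathcal M_s$ be its first s pairs. From now on W refers to $\mathcal M_s$, while S remains the set constructed at s = M.

Draw a sequence P of ν = K/η independent uniform nodes, as in the pinning lemma [10]. The *label* is $(S,\sigma_P)$. Let $\mathcal O_s$ consist of P, $\mathcal M_s$ and J off $\mathcal M_s$. Put

$$m=\mathbb E_*[\sigma\mid\mathcal O_s,S,W_S,\sigma_P],\qquad\delta=\sigma-m .$$

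**Lemma 5.** *Fix s. Outside a negligible event, on $\mathcal E$ the label belongs to a list of size $e^L$, whose entries with a given S are determined by $(\mathcal O_s,W_S)$. Also outside a negligible event, the starred conditional law of $W^S$ has density at most $e^{2L}$. Finally, $\mathbb E_*\|\delta\|^2\le r$.*

*Proof.* For each possible S, let Π be the set of patterns within distance 2K of the restriction to P of one of its ball centres. Then $|\Pi|\le e^{3K\ell}$. On $\mathcal E$ we have $\sigma_P\in\Pi$, except with probability $e^{-K/3}$.

The set Π is determined by $(\mathcal O_s,W_S)$ and the later pairs $e_{s+1},\dots,e_M$. List the patterns that belong to Π with probability at least $e^{-K}$ over those pairs. There are at most $e^{3K\ell+K}$ of them. For each S, the probability that $\sigma_P$ lies in Π but is unlisted is at most $e^{-K}$. This proves the first claim.

Consider a listed label that occurs together with $\mathcal E$ with probability less than $e^{-2L}$, given $(\mathcal O_s,W_S)$. Such labels have total probability at most $e^{-L}$. Bayes' rule gives the second claim for all the others.

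Finally, the starred entropy of $\sigma_P$ given $(\mathcal O_s,S,W_S)$ is at most L+1. The increments contributed by successive nodes of P are nonincreasing. One further uniform node therefore has conditional entropy at most (L+1)/ν. The variance of a sign is at most twice its entropy, so $\mathbb E_*\|\delta\|^2\le2n(L+1)/\nu\le r$. ∎

### C. Comparing masked and unmasked pairs

**Lemma 6.** *For some s in (M/2, M], either $\mathbb E_*[\delta^TW^Sm]\ge5\Lambda$ or $\mathbb E_*[m^TW^Sm]\ge5\Lambda$.*

*Proof.* The mask is a uniform sample of pairs, so Lemma 2 gives $\sigma^TW\sigma\ge(18-o(1))\Lambda$ outside a negligible event. By (2) and the norm bounds, the pairs meeting S contribute at most $k^{3/2}\ell^{O(1)}$. Since σ = m+δ, it suffices to find s with $\mathbb E_*[\delta^TW^S\delta]=o(\Lambda)$.

Let Q be the starred law of $(J,P,S,\mathcal M_{s-1},e_s)$. Let $\tilde Q$ be obtained by redrawing $e_s$ uniformly outside $\mathcal M_{s-1}$. By the chain rule, the divergences $\mathrm{KL}(Q\|\tilde Q)$ sum over s to at most $\log(e^{3R\ell}/\mathbb P(\mathcal E))\le K$. Choose s > M/2 for which

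$$\chi:=\mathrm{KL}(Q\|\tilde Q)\le C\ell^{11}/n .$$

Write $e=e_s=\{i,j\}$, with the endpoints in random order. Let $\mathcal F$ be the data $(\mathcal O_s,S,W_S,\sigma_P,e)$. Under either law, centre σ at its conditional mean given $\mathcal F$, and define

$$I=\mathbb E\big[1_{e\cap S=\emptyset}\,J_e\,\delta_i\delta_j\big].$$

Under Q, the pair e is a uniform element of $\mathcal M_s$ given the other data. Hence $\mathbb E_*[\delta^TW^S\delta]=2sI(Q)$. We must show that $I(Q)=o(n^{-1/2})$.

Under each law take three conditionally independent copies given $\mathcal F$, with states σ, σ′, σ″. The two laws of the triple have divergence at most 3χ. The quantity I is the mean of $1_{e\cap S=\emptyset}J_e(\sigma_i-\sigma_i')(\sigma_j-\sigma_j'')$. By Lemma 5 and the degree bound, $Q(\sigma_i\ne\sigma_i')\le Cr/n$. By (A5), the same bound holds under $\tilde Q$, and

$$|I(Q)-I(\tilde Q)|\le C\sqrt{\chi r/n}=O(\ell^{-7}n^{-1/2}).$$

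Now work under $\tilde Q$. Let $\tilde a=\mathbb E[J_e\mid\mathcal F]$. Revealing $J_e$ changes the conditional mean of σ by $(J_e-\tilde a)z$, for an $\mathcal F$-measurable vector z. The new residual $\delta^-$ is the residual at level s−1, and does not depend on e. Expanding gives

$$I(\tilde Q)=\mathbb E[1_{e\cap S=\emptyset}J_e\delta_i^-\delta_j^-]-\mathbb E[1_{e\cap S=\emptyset}\,\tilde a(1-\tilde a^2)z_iz_j].$$

The first term averages over unmasked pairs. Their matrix has norm at most $\ell\sqrt n$, so this term is $O(\ell\sqrt n\,r/n^2)=o(n^{-1/2})$.

For the second term, note that $(1-\tilde a^2)z_i^2\le\mathrm{Var}(\sigma_i\mid\mathcal F)$. Under Q, Lemma 5 and (A5) bound the mean squared conditional bias of $J_e$, on $e\cap S=\emptyset$, by CL/s. This mean squared bias is comparable to the squared Hellinger distance from the law in which that sign is made unbiased. The triangle inequality for Hellinger distance thus gives $\mathbb E[1_{e\cap S=\emptyset}\tilde a^2]\le C(L/s+\chi)\le C\ell^{12}/n$. By Cauchy–Schwarz, the second term is $O(\sqrt{\ell^{12}/n}\,\sqrt{r/n})=o(n^{-1/2})$. ∎

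## VI. Response and selection

Fix the s of Lemma 6. In its first alternative, the state responds to the masked couplings. In its second, those couplings select the centre m. We show that either one contradicts the definition of B.

Both arguments apply Lemma 4 with d = D and $S_0=S$, producing a set S′. There are at most $e^{2.5D\ell}$ pairs (ι,S′). Suppose each pair determines, through $W_{S'}$, a set $\mathcal D$ of completions. A union bound shows that, outside a negligible event,

$$W\in\mathcal D\ \Longrightarrow\ \mathcal D\text{ has measure at least }e^{-D'}.\tag{4}$$

### A. The state responds

Suppose $\mathbb E_*[\delta^TW^Sm]\ge5\Lambda$. Replace m by a conditionally independent copy x of σ. One triangular part then has $\mathbb E_*[\delta^T(W^S)^\pm x]\ge2.5\Lambda$. Since $\mathbb E_*\|\delta\|\le\sqrt r$, with starred probability at least n⁻² we have

$$\delta^T(W^S)^\pm x\ge\Lambda(1+\|\delta\|/\sqrt r).\tag{5}$$

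By the density bound in Lemma 5, with starred probability at least n⁻²/4 one of the first $e^{4L}$ type I states for S satisfies (5). Let ι specify the listed label and this sample. For each ι, the vectors m and x depend on W only through $W_S$.

For S′ ⊃ S, let $\bar y$ be the truncation of $(W'^{S'})^\pm x$, and put δ′ = σ(W′)−m. Define

$$\mathcal D=\{W'\in\mathcal C(S'):\langle\delta',\bar y\rangle\ge\tfrac12\Lambda(1+\|\delta'\|/\sqrt r)\}.$$

We claim that (5) and $W\in\mathcal C(S')$ imply $W\in\mathcal D$, outside a negligible event. There are three losses.

- Removing the columns in S′ costs at most $C\ell^2\sqrt{kD}\,\|\delta\|=o(\Lambda\|\delta\|/\sqrt r)$, by (A1).
- Removing the rows in S′ costs at most $2\sum_{i\in S'}|((W^S)^\pm x)_i|\le C\sqrt{D'Dk}$. This follows from Hoeffding's inequality and a union bound over ι, S′ and signs.
- Truncation costs at most $CD'\sqrt k$, for all (ι,S′). Indeed, the untruncated $y_i$ are independent, and $\mathbb E\exp((|y_i|/\sqrt k-\ell)_+)\le1+1/n$.

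The last two losses are o(Λ). This proves the claim, and (4) applies.

The joint law of v and a type II sample has a second description. Draw $W'^{S'}$ uniformly. Draw independent signs $z_i$ with means $\bar y_i/(\ell\sqrt k)$. Let v be a ½-correlated copy of z. The vector z is uniform. So by (A3), $\mathbb P(W'\in\mathcal D\mid v)\ge e^{-3D'}$ for all but a fraction $e^{-D'}$ of v.

Put $\gamma=\Lambda/(8\ell\sqrt k)$. Given $W'\in\mathcal D$, the mean of ⟨δ′,v⟩ is at least $2\gamma(1+\|\delta'\|/\sqrt r)$. It falls below γ with probability at most $e^{-2\gamma^2/r}\le e^{-10D'}$. By Markov's inequality, such failures form a vanishing part of $\mathcal D$ for all but a vanishing fraction of v. Also $\langle m,v\rangle\ge-\ell\sqrt n$ outside a negligible event. With probability 1−o(1), some type II sample in $\mathcal D$ therefore has

$$\langle\sigma(W'),v\rangle\ge\gamma-\ell\sqrt n\ge w\sqrt n .$$

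Let $\mu_{\iota,S'}$ be the law of the first such state, over v and the type II samples, with an arbitrary default. For the S′ given by Lemma 4, this state is quiet with probability at least 1−1/n.

Thus the event that J ∈ B and the trial succeeds has probability at least $cn^{-4}/\ell$. This exceeds n⁻⁶, a contradiction.

### B. The centre is selected

Suppose $\mathbb E_*[m^TW^Sm]\ge5\Lambda$. Outside a negligible event, all listed centres satisfy $|m^TW^Sm|\le C\sqrt{Lkn}\le C\ell^6\Lambda$. With starred probability at least $c\ell^{-6}$, we therefore have both $m^TW^Sm\ge4\Lambda$ and $\|\delta\|^2\le r\ell^7$.

Let ι specify the label. Put

$$\mathcal D=\{W'\in\mathcal C(S'):\|\sigma(W')-m\|^2\le r\ell^7\},$$

and let $\mu_{\iota,S'}$ be the law of x = σ(W′) for uniform $W'\in\mathcal D$.

For each such x, the difference $x^TW^{S'}x-m^TW^{S'}m$ exceeds Λ/2 in absolute value with probability at most $\exp(-ck\ell^{18})$. By Markov's inequality and a union bound, for every (ι,S′) this happens for at most a fraction 1/n of $\mathcal D$. Likewise $|m^T(W^S-W^{S'})m|\le C\sqrt{D'Dk}$ for every (ι,S′).

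Apply Lemma 4 and (4), and rename S′ as S. With probability at least ℓ⁻⁸, we obtain:

> (∗) J ∈ B, and for some S with |S| ≤ 2D, a subset of $\mathcal C(S)$ of measure at least $e^{-D'}/2$ gives quiet states x with $x^TW^Sx\ge3\Lambda$.

These states were generated from few rows of W, yet they correlate with the rest of W. We show that states of this kind must correlate equally well with an independent matrix.

Condition on the mask and $J_0$. Let $\bar W=\mathbb E[W\mid Y]=\mathrm{erf}(Y/(\theta\sqrt2))$. For x = σ(W′), define the penalty

$$p(W',Y)=\frac1u\max_i\Big(\tfrac14\kappa_i(W')-u-\kappa_i(x;J_0+\bar W)\Big)_+ .$$

It satisfies $\|\nabla_Yp\|_1\le2k/(\theta u)$. With $\beta=\ell^{15}/\sqrt n$, put

$$Z(Y,\xi)=1+\sum_{|S|\le2D}\mathbb E_{W'}\exp\big(\beta\,x^T\xi^Sx-\Gamma p\big),\qquad\Phi=\beta^{-1}\log Z .$$

Here ξ is a symmetric matrix on the mask, W′ has the type III law for S, and terms with $J_0+W'$ irregular are omitted. Let $\bar\Phi(Y)$ be the mean of Φ over independent standard Gaussian ξ.

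**Step 1: on (∗), Φ(Y,Y) ≥ 3Λ/2 outside a negligible event.** Put $\theta'=\mathbb E(W_e-\bar W_e)^2\le C\theta$. Then $\mathbb E[\bar W\mid W]=(1-\theta')W$, and $\mathbb E[Y\mid W]=c_\theta W$ with $c_\theta>0.79$. Given W, apply (3) and Bernstein's inequality to each state in (∗). Outside a negligible event, at least half of these states have p = 0 and $x^TY^Sx\ge2\Lambda$.

Given Y, the true $W_S$ has the same law as $W'_S$. As in (4), the patterns $W'_S$ that admit this many such completions have probability at least $e^{-D'}$. So $Z\ge e^{2\beta\Lambda-3D'}$, and D′ = o(βΛ).

**Step 2: $\mathbb P\big(\Phi(Y,Y)\ge\bar\Phi(Y)+\Lambda/2\big)\le\ell^{-10}$.** Let ξ have correlation ρ with Y. Take a smooth φ with values in [0,1], equal to 0 below ¼ and to 1 above ½. Put $F=\varphi((\Phi-\bar\Phi)/\Lambda)$. At ρ = 0, $\mathbb EF$ is negligible, since Φ is $C\sqrt{kn}$-Lipschitz in ξ.

Write ⟨·⟩ for the Gibbs average defined by Z. Let $X_{ij}=2x_ix_j$ on masked pairs avoiding S, and X = 0 elsewhere. Use $(Y+\theta g')_S$ as the integration variable. The Y-gradient of the logarithmic weight is then $\Theta=g'_S/\theta-\Gamma\nabla_Yp$. For the term 1, set X = Θ = 0. We have

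$$\nabla_\xi\Phi=\langle X\rangle,\qquad\nabla_Y\Phi=\langle\Theta\rangle/\beta,\qquad\sum_e\partial_{Y_e}\partial_{\xi_e}\Phi=\langle X\cdot\Theta\rangle-\langle X\rangle\cdot\langle\Theta\rangle .$$

The key point is that $X\cdot g'_S=0$, because the supports are disjoint.

Let $Z_2=1+\sum_S\mathbb E_{W'}e^{2\beta x^T\xi^Sx}$. For each S, the matrix $\xi^S$ is independent of W′. Hence

$$\mathbb EZ_2\le e^{D'+4\beta^2kn}\le e^{\Gamma/4}.\tag{6}$$

Consider the divergence of the Gibbs law of $g'_S$ from the Gaussian law, averaged over S. Since Z ≥ 1, it is at most D′ plus the Gibbs mean of the exponent. By Jensen's inequality, this is at most $D'+\log Z_2$. The vector $g'_S$ has at most 4Dk coordinates, so (A5) gives $\mathbb E\|\langle g'_S\rangle\|_1\le C\sqrt{Dk\Gamma}$. By (A6) and βΛ ≥ 1,

$$\Big|\frac{d}{d\rho}\mathbb EF\Big|\le\frac C\Lambda\Big(\frac{\sqrt{Dk\Gamma}}\theta+\frac{\Gamma k}{\theta u}\Big)=\frac{k^{3/2}\ell^{O(1)}}\Lambda\le\ell^{-11}.$$

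Integrating from 0 to 1 proves the step.

**Step 3: if $\bar\Phi(Y)\ge\Lambda$, the trial succeeds.** Fix such a Y and take ξ independent. The bound (6) also holds given Y. With probability 1−o(1), Φ ≥ 0.9Λ and $Z_2\le e^{\Gamma/2}$.

The terms with p > 1 then contribute at most 1 to Z. Those with $x^T\xi^Sx<\Lambda/2$ contribute at most $e^{D'+\beta\Lambda/2}$. The other terms contribute at least 1, so by Cauchy–Schwarz their total mass is at least $e^{-\Gamma/2}$. With probability 1−o(1), the type III samples include one of them.

Let $\mathcal X$ be the set of type III states with $J_0+W'$ regular and p ≤ 1. Over all samples, $|x^T\xi_Sx|\le C\sqrt{\Gamma Dk}$ with probability 1−o(1). Gaussian concentration then shows that $\mathbb E_\xi\max_{\mathcal X}x^T\xi x\ge\Lambda/4$, with probability 1−o(1) over the samples.

The increments of $x^T\xi x$ have variance at most $16k\|x-x'\|^2$. By (A2), with probability 1−o(1),

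$$\max_{\mathcal X}\langle x,v\rangle\ge c\Lambda/\sqrt{k\ell}\ge w\sqrt n .$$

These events, and the maximizer x, are independent of W given Y. Bernstein's inequality gives $\|(W-\bar W)x\|_\infty\le u$ outside a negligible event. So $\kappa_i(x;J)\ge\kappa_i(W')/4-3u$ for all i, and x is acceptable by Lemma 2.

By Steps 1 and 2, with probability at least ℓ⁻⁹ we have J ∈ B and $\bar\Phi\ge\Lambda$. By Step 3, the event that J ∈ B and the trial succeeds has probability at least $cn^{-2}\ell^{-9}$. This is again a contradiction. It proves (1), and hence Proposition 3. ∎

## VII. Opening a gap with pinned nodes

Steering lets us enlarge the reaction field [11] that a node feels from the rest of the graph, until the node is stable in whichever community we put it.

**Proposition 7.** *There is a constant C for which the following holds for $1\le h\le\sqrt N/\ell^C$. Let J be uniform on N nodes, let $z\in\{\pm1\}^N$ be uniform and independent, and fix a sign ϵ. In time $\exp(h^2\ell^C)$ one can find, with probability 1−o(1), a state σ such that*

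$$\sigma_i(J\sigma)_i\ge h\ \text{ for all } i,\qquad\prod_i\sigma_i=\epsilon,\qquad\langle\sigma,z\rangle\ge\ell^{30}\sqrt N .$$

*Proof.* We use Proposition 3 with a = 60. Let u be the least odd integer that is at least both h+1 and $\ell^{C(60)}$. In this section put

$$s=u\ell,\qquad t=s^2\ell^{21},\qquad\varepsilon=s^2/t,\qquad n=N+1-t .$$

Add an auxiliary node with couplings z. This node, numbered 1, and t−1 real nodes are *pinned*. Let G be the n×t matrix of couplings from the other nodes to them. Let G′ be obtained from G by resampling each entry with probability ε.

**Many nearly stable states.** Do the following independently for each $\tau\in\{\pm1\}^t$ with $\tau_1=1$. Resample each entry of $G'\mathrm{diag}(\tau)$ with probability u²/t, and permute each row uniformly. Let $b^1$ be the sum of the first u² columns, and $b^0$ the sum of the rest. Run Proposition 3 with field $b^0$ and direction $v=\mathrm{sign}(b^1)$. Call the result $\sigma^\tau$, with an arbitrary default on failure.

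The vectors $b^0$, v and $|b^1|$ are independent. For each τ, the following hold with probability 1−o(1).

1. Under the field (1−ε)G′τ, all stabilities are at least −4s. The set $S_\tau$ where they are at most $2s\ell^4$ has size at most $Cs^2\ell^{12}$.
2. Every column satisfies $\tau_j\langle G'_j,\sigma^\tau\rangle\ge\ell^{35}\sqrt n$.
3. The couplings among pinned nodes contribute at most $\ell\sqrt t$, in absolute value, to each of their stabilities.

The first holds because $\|(1-\varepsilon)G'\tau-b^0\|_\infty\le3s$. For the second, we have $\langle\sigma^\tau,b^0\rangle\ge0$ and $\langle\sigma^\tau,b^1\rangle\ge cuw\sqrt n=ct\ell^{37}\sqrt n$. Undoing the permutations and the resampling distributes this equally among the columns, up to a factor 1−u²/t and errors $O(\ell\sqrt n)$. The third is Hoeffding's inequality.

For the parity, condition on the couplings among unpinned nodes. Then $\mathbb E[\prod_i\sigma_i^\tau\mid G']=(T_\rho\psi)(G'\mathrm{diag}(\tau))$, where |ψ| ≤ 1 and $T_\rho$ is the noise operator with ρ = 1−u²/t. Multiply by $\prod_j\tau_j$ and average over τ. Only Fourier characters meeting all of the columns 2,…,t survive, so the result has L² norm at most $\rho^{t-1}=o(1)$.

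Thus, with probability 1−o(1), at least $2^t/8$ patterns τ satisfy 1–3 and have $\prod\sigma_i^\tau\prod\tau_j=\epsilon$. We keep only these.

**One of them has a gap.** Condition on everything used so far. The entries of $\xi=G-(1-\varepsilon)G'$ are independent and centred. They are bounded by 2 and have variance at most 2ε. Put $y_i^\tau=\sigma_i^\tau(\xi\tau)_i$. It suffices to find τ with

$$y_i^\tau\ge s\ell\ \ (i\in S_\tau),\qquad y_i^\tau\ge-s\ell^4\ \ (\text{all } i),\qquad\tau_j\langle\xi_j,\sigma^\tau\rangle\ge-\ell\sqrt n\ \ (\text{all } j).\tag{7}$$

Indeed, all true stabilities are then at least h+1, and that of the auxiliary node is at least $\ell^{30}\sqrt N$. Deleting that node gives the required state. The algorithm simply tests every τ.

To prove that such a τ exists, draw it from the law $\pi\propto e^{X_\tau}$, where

$$X_\tau=\frac{2\ell^3}{s}\sum_{i\in S_\tau}y_i^\tau .$$

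Fix one row or column of ξ. Write X = X′+X″, where X″ is its contribution. The law $\pi'\propto e^{X'}$ is independent of that row or column. For any set A, Jensen's inequality gives

$$\pi(A)\le\pi'(1_Ae^{X''})\,\pi'(e^{-X''}).\tag{8}$$

For a row, $\mathbb Ee^{\pm3X''_\tau}\le e^{C\ell^6}$, while the second condition of (7) fails for a fixed τ with probability at most $e^{-c\ell^8}$. For a column, $\mathbb Ee^{\pm3X''_\tau}\le C$, while the third condition fails with probability at most $e^{-c\ell^2}$. By (8) and Hölder's inequality, both failures remain negligible under π.

For the first condition, fix a row i. For each constant α we have $\mathbb Ee^{\alpha X'_\tau}\le e^{o(t)}$. So outside a negligible event all $|X'_\tau|\le t/1000$, and the atoms of π′ are at most $2^{-0.99t}$. If $\pi'(i\in S_\tau)\le2^{-t/100}$, then (8) makes the event $i\in S_\tau$ negligible under π. Otherwise, let π″ be π′ conditioned on that event. Its atoms are at most $2^{-0.98t}$.

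We now use Sudakov minoration in the manner of Talagrand's treatment of the perceptron [12]. Draw $m=\lceil e^{\ell^4}\rceil$ samples from π″. Outside a negligible event, the vectors $\sigma_i^\tau\tau$ are at mutual Hamming distance at least t/4. Write

$$\xi_{ij}=1_I(j)\,g_j-(1_I(j)-\varepsilon)G'_{ij},$$

where I is a random set of density ε and the $g_j$ are uniform signs. Outside a negligible event, |I| ≤ 2s², the mutual distances on I are at least s²/8, and the second term changes $y_i^\tau$ by at most sℓ for half of the samples. By (A2), one sample in that half has $y_i^\tau\ge cs\ell^{3/2}-Cs\ell\ge2s\ell$, again outside a negligible event.

It follows that $\pi''(y_i^\tau\ge2s\ell)\ge1/(2m)$ outside a negligible event. Therefore

$$\pi(i\in S_\tau,\ y_i^\tau<s\ell)\le2m\,e^{-2\ell^4}.$$

A union bound over rows and columns proves (7). ∎

## VIII. Equal community sizes

The correlation with z in Proposition 7 lets us hit a random hyperplane exactly.

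**Lemma 8.** *Let N be even, and let $A_0\subset\{\pm1\}^N$ have uniform measure at least ½. Let $\sigma:A_0\to\{\pm1\}^N$ have constant $\prod_i\sigma_i$ and satisfy $\langle\sigma(z),z\rangle\ge\ell^{30}\sqrt N$. Draw ρ uniformly from [−1,1], and let z be a ρ-correlated copy of v. For all but a fraction o(1) of v,*

$$\mathbb P\big(z\in A_0,\ \langle\sigma(z),v\rangle\in\{0,2\}\mid v\big)\ge e^{-\ell^8}.$$

*Proof.* **A cluster of nearly orthogonal deviations.** Write μ for uniform measure. Choose $y\in\mathbb R^N$ and r ≥ 1 to maximize $\mu(A_1)/r^{\ell^6}$, where $A_1=\{z\in A_0:\|\sigma(z)-y\|^2\le r\}$. Comparison with y = 0 and r = N gives

$$r\le(1+o(1))N,\qquad\mu(A_1)\ge e^{-\ell^7}/2,\qquad\|y\|\le3\sqrt N .$$

Put δ = σ(z)−y. Discard the z with $|\langle y,z\rangle|>\ell^5\sqrt N$. The others have $\langle\delta,z\rangle\ge\ell^{30}\sqrt N/2$, so r → ∞. Discard also the z with $\|\delta\|^2<(1-1/\ell)r$. By maximality, they form a fraction at most $e^{-\ell^5}$ of $A_1$.

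By pigeonholing, a set A of the remaining points has measure $\alpha\ge\mu(A_1)/(4N)$ and satisfies ⟨δ,z⟩ ∈ [Ω,Ω+1], for some $\ell^{30}\sqrt N/2\le\Omega\le2N$.

Fix any δ′ from A. The points of $A_1$ with $\pm\langle\delta,\delta'\rangle\ge r/\ell$ lie in the ball with centre $y\pm\delta'/\ell$ and squared radius $(1-\ell^{-2})r$. By maximality, they form a fraction at most $e^{-\ell^4}$ of $A_1$.

**Correlated pairs.** Put $\rho_0=\ell\sqrt N/\Omega\le2\ell^{-29}$. Let z and z′ have correlation ϑ with $|\vartheta|\le\rho_0^2$, and put p = 1+|ϑ|. By (A4),

$$\mathbb P(z,z'\in A)\le\alpha^{2/p}=(1+o(1))\alpha^2 .\tag{9}$$

For a standard Gaussian vector g, define

$$F_g(z)=1_A(z)\exp\Big(\sqrt{\ell^3/r}\,\langle g,\delta\rangle-\frac{\ell^3\|\delta\|^2}{2r}\Big).$$

Apply (A4) to $F_g$ and $F_{\pm g}$, average over g, and use Jensen's inequality. With the preceding estimate for independent points, this yields

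$$\mathbb E\big[1_{z,z'\in A}\,e^{\pm\ell^3\langle\delta,\delta'\rangle/r}\big]\le\Big[\alpha^2e^{(p^2-p)\ell^3}\big(e^{p^2\ell^2}+4Ne^{-\ell^4+p^2\ell^3}\big)\Big]^{1/p}\le C\alpha^2e^{\ell^2}.$$

So pairs in A with $|\langle\delta,\delta'\rangle|>2r/\ell$ have probability $O(\alpha^2e^{-\ell^2})$. By Hoeffding's inequality, the same bound holds for pairs with $|\langle\delta,z'\rangle-\vartheta\langle\delta,z\rangle|>\ell^5\sqrt r$, or with the roles exchanged. Call the other pairs in A *typical*.

**Two moments.** Define

$$V(v)=\int_{-\rho_0}^{\rho_0}\mathbb P\big(z\in A,\ \langle\sigma(z),v\rangle\in\{0,2\}\mid v,\rho\big)\,d\rho .$$

Given z ∈ A, the mean of ⟨σ,v⟩ is $\rho\Omega+o(\sqrt N)$. By (A7), $\mathbb EV\ge(4-o(1))\alpha/\Omega$.

For the second moment, take copies z and z′ with parameters ρ and ρ′, so that ϑ = ρρ′. Given both, the $v_i$ are independent with means $az_i+a'z_i'$, where $a+a'\vartheta=\rho$ and $a'+a\vartheta=\rho'$.

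For a typical pair, the states σ and σ′ differ in $d=(1+o(1))r/2$ places, and d is even. Thus ⟨σ,v⟩ ≡ ⟨σ′,v⟩ mod 4. Both lie in {0,2} exactly when

$$\tfrac12\langle\sigma-\sigma',v\rangle=0\qquad\text{and}\qquad\tfrac12\langle\sigma+\sigma',v\rangle\in\{0,2\}.$$

These are independent sums of d and N−d signs. Their means are $(\rho-\rho')\Omega/2+o(\sqrt r)$ and $(\rho+\rho')\Omega/2+o(\sqrt N)$.

The change of variables from (ρ,ρ′) to $(\rho\mp\rho')\Omega/2$ has Jacobian Ω²/2. By (9), (A7) and dominated convergence, typical pairs contribute at most $(1+o(1))\alpha^2\cdot2\cdot4\cdot2/\Omega^2$ to $\mathbb EV^2$. The other pairs contribute $o(\alpha^2/\Omega^2)$.

Hence $\mathbb EV^2\le(1+o(1))(\mathbb EV)^2$. By Chebyshev's inequality, $V\ge\alpha/\Omega\ge2e^{-\ell^8}$ for all but a fraction o(1) of v. ∎

## IX. Return to the block model

*Proof of Theorem 1.* First let λ = 0. Draw a uniform v, and replace $J_{ij}$ by $v_iv_jJ_{ij}$. The new matrix is uniform and independent of v.

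Fix the random bits of the algorithm of Proposition 7, run with 2h+1 in place of h. With probability 1−o(1), for both values of ϵ it succeeds on at least half of all z. Apply Lemma 8 to both resulting maps. Choose ϵ so that $\epsilon\prod_iv_i=(-1)^{N/2}$. This forces ⟨σ,v⟩ ≡ 0 mod 4.

With probability 1−o(1), one of $Ne^{\ell^8}$ draws of (ρ,z) now gives ⟨σ,v⟩ = 0. The signs $\sigma_iv_i$ define a bisection of the original graph with all stabilities at least 2h+1. Its margin is h.

For 0 < λ < 1, consider the likelihood ratio of the SBM with respect to G(N,1/2). Let x be the coordinatewise product of two independent uniform bisections. The second moment of the ratio is

$$\mathbb E\prod_{i<j}\Big(1+\frac{\lambda^2x_ix_j}N\Big)\le\mathbb E\exp\Big(\frac{\lambda^2(\sum_ix_i)^2}{2N}\Big).$$

The event $\sum_ix_i=4j$ has probability

$$\binom{N/2}{N/4+j}^2\Big/\binom N{N/2}\le CN^{-1/2}e^{-8j^2/(N+2)} .$$

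So the second moment is bounded for fixed λ < 1. By Cauchy–Schwarz, the failure probability remains o(1). ∎

## X. Conclusions

All of the following concern two equal communities at mean density ½, with fixed λ < 1.

- *Well-definedness does not require exhaustive search.* A partition of zero energy in the sense of [1] can be found in quasipolynomial time, although the planted partition is undetectable.

- *The margin bounds the cost.* Margin N^α is attained in time exp(N^(2α+o(1))) for every α < ½. Fully exponential hardness is therefore confined to margins within a polylogarithmic factor of the largest possible.

- *The solutions found are isolated.* Suppose two states with all stabilities at least h differ on a nonempty set F. Adding their stabilities over F shows that the submatrix of J on F has norm at least h. Regularity then gives |F| ≥ ch²/ℓ. This is consistent with the obstructions for stable algorithms in [7,13], since our proof assumes no stability of local search under perturbations.

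Several questions remain. Can a fixed margin be reached in polynomial time? Is the exponent h² necessary for all algorithms? Does the theorem hold for other densities, for more communities, or above the detectability threshold? Our proof uses the sign symmetry of density ½, in particular to balance the two sides.

## Appendix: Standard inequalities

These facts can be found in, or follow directly from, [12,14].

**(A1)** We use the inequalities of Hoeffding and Bernstein, also for sampling without replacement, together with bounded differences and Gaussian concentration. A symmetric n×n matrix of independent uniform signs on a graph of maximum degree d has $\mathbb P(\|W\|>x)\le2ne^{-x^2/(2d)}$. Taking a triangular part increases the norm by a factor at most C log n.

**(A2)** For $\mathcal X\subset\{\pm1\}^n$, let $\omega=\mathbb E\max_{\mathcal X}\langle x,g\rangle$ with g standard Gaussian. If $\mathcal X$ has $e^K$ points at mutual Hamming distance at least d, then $\omega\ge c\sqrt{Kd}$ (Sudakov). A centred Gaussian process with increment variances at most $A^2\|x-x'\|^2$ has expected maximum at most Aω (Sudakov–Fernique). For uniform signs v, $\max_{\mathcal X}\langle x,v\rangle\ge c\omega/\sqrt{\log n}-y\sqrt n$ with probability at least $1-e^{-y^2/2}$.

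**(A3)** For $\psi:\{\pm1\}^n\to[0,1]$, Borell's reverse hypercontractive inequality gives $\mathbb E[1/T_{1/2}\psi]\le(\mathbb E\psi)^{-2}$.

**(A4)** For ϑ-correlated uniform sign vectors, $\mathbb E\,F(z)F'(z')\le\|F\|_p\|F'\|_p$ with p = 1+|ϑ|.

**(A5)** A law at divergence KL from uniform signs, or from a standard Gaussian vector, has $\|\text{mean}\|^2\le2\,\mathrm{KL}$. The Hellinger distance $H=\|\sqrt Q-\sqrt{\tilde Q}\|_2$ satisfies $H^2\le\mathrm{KL}(Q\|\tilde Q)$, and

$$|\mathbb E_QF-\mathbb E_{\tilde Q}F|\le H\big(\|F\|_{L^2(Q)}+\|F\|_{L^2(\tilde Q)}\big),\qquad\|F\|_{L^2(\tilde Q)}\le\|F\|_{L^2(Q)}+H\|F\|_\infty .$$

**(A6)** For ρ-correlated standard Gaussian vectors, $\frac d{d\rho}\mathbb EF(Y,\xi)=\sum_e\mathbb E\,\partial_{Y_e}\partial_{\xi_e}F$. Integrable weak derivatives suffice.

**(A7)** Let X be a sum of d → ∞ independent signs whose means are uniformly o(1), and let φ be the standard normal density. Uniformly over x of the correct parity,

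$$\mathbb P(X=x)=\frac2{\sqrt d}\Big(\phi\Big(\frac{x-\mathbb EX}{\sqrt d}\Big)+o(1)\Big),\qquad\mathbb P(X=x)\le\frac C{\sqrt d}\,e^{-(x-\mathbb EX)^2/(8d)}.$$
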